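# Avoiding Bad Valleys in Deep Quadratic Networks on Arbitrary Data: A Two-Thirds Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** With one hidden layer of quadratic neurons, width of order $\sqrt N$ removes every barrier from the training loss on $N$ samples, whatever the data. In this paper we determine the corresponding width for deep quadratic networks. We prove that width $CN^{2/3}$ makes every strict sublevel set of every convex loss connected, and lets the network attain the optimum of polynomial regression. The constant $C$ is absolute. The result holds at every depth and input dimension, needs no penalty, and makes no assumption on the data, not even that they can be interpolated. We also prove that the exponent is optimal: for each fixed depth $L\ge2$, networks of width $c_LN^{2/3}$ can have bad valleys, even on planted labels. Linear layers placed between the quadratic ones need only width of order $\sqrt N$, and this is optimal as well.

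## 1 Introduction

A central question about neural network training is how much width is needed before the non-convex loss stops having barriers. The classical answer is about one neuron per sample. A layer of that width can make the samples linearly independent, and the problem then becomes essentially convex [4, 7, 8, 9]. Shallow quadratic networks are a well-known exception. Through their connection with low-rank semidefinite programming [5, 6], about $\sqrt N$ neurons suffice for $N$ arbitrary samples [3].

Kazemipour, Larsen and Druckmann [1] asked whether such data-independent guarantees survive depth. Their theorem for $L$ quadratic layers uses an orthogonality penalty and widths as large as $d^{2^{L-1}}$ in input dimension $d$. They point out that these widths are prohibitive, and report that much narrower networks reach the global minimum, even without the penalty. The width that is really needed was left open.

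We find this width as a function of $N$. Our contributions are:

1. **Sublinear Width on Every Dataset:** If the quadratic layers have width $CN^{2/3}$ and any linear layers have width $C\sqrt N$, then all strict sublevel sets are connected. On the training inputs, the network also matches every homogeneous polynomial of degree $2^L$.

2. **Optimality:** Both exponents are sharp. The worst-case width therefore jumps from order $N^{1/2}$ to order $N^{2/3}$ when a second quadratic layer is added, and further layers never increase it.

3. **Descent Paths:** At the same order of width, almost every point is joined to a global minimum of the squared loss by a non-increasing path. Gradient flow also converges from a suitably scaled random initialization.

**Comparison to Previous Work** Shallow quadratic and polynomial landscapes are studied in [2, 3, 4, 15]. For deep pyramidal networks with activations such as the leaky ReLU, Nguyen [7, 8] proves that sublevel sets are connected when the first layer has $N+1$ neurons. Li, Ding and Sun [9] exclude bad basins when the last hidden layer has $N$ neurons.

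The closest results below width $N$ need further assumptions. Kuditipudi et al. [10] connect solutions that are stable under dropout. Nguyen, Bréchet and Mondelli [11] connect pairs of solutions at width $O(\sqrt N)$ under conditions on their features. Ge, Wang and Zhao [12] train a quadratic layer on frozen random polynomial features at width $O(\sqrt N)$, for randomly perturbed inputs. Their approach extends the square-root law to a deeper model on inputs in general position. Our lower bound shows that the law is false on arbitrary inputs, and Example 2.1 shows that frozen features can require width of order $N$.

Expressivity alone is studied in [13, 14]. To our knowledge, the threshold $N^{2/3}$ is new even for representing polynomial regression on arbitrary inputs.

Section 2 sets up the problem, and Section 3 states the results and outlines the proofs. Complete proofs are in the appendices. They use no result of [1].

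## 2 Preliminaries

### 2.1 Deep Quadratic and Quadratic-Linear Networks

A network has hidden layers $t=1,\dots,T$, with widths $k_t$ and exponents $s_t\in\{1,2\}$. It computes
$$x^{(0)}=x\in\mathbb R^d,\qquad x^{(t)}=\big(Q^{(t)\top}x^{(t-1)}\big)^{\odot s_t},\qquad f_\theta(x)=\lambda^\top x^{(T)},$$
where powers are taken entrywise. All weights $\theta=(Q^{(1)},\dots,Q^{(T)},\lambda)\in\Theta$ are trainable.

Layer $t$ is *linear* if $s_t=1$ and *quadratic* if $s_t=2$. The last hidden layer is always quadratic. We write $L$ for the number of quadratic layers, so $f_\theta$ is a form of degree $D=2^L$. Taking all $s_t=2$ gives the ordinary fully connected network. Alternating the exponents gives the quadratic-linear (QL) network of [1]. Biases can be supplied by a constant input coordinate.

For inputs $x_1,\dots,x_N$, put
$$F(\theta)=\big(f_\theta(x_n)\big)_{n=1}^N,\qquad \mathcal P=\big\{(p(x_n))_{n=1}^N:\ p\text{ is a form of degree }D\big\}.$$
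Then $F(\Theta)\subseteq\mathcal P$, and $\mathcal P$ may be a proper subspace of $\mathbb R^N$. The training loss is $\mathcal L(\theta)=\ell(F(\theta))$ for a convex function $\ell:\mathbb R^N\to\mathbb R$. The main example is the mean squared error $\frac1N\|F(\theta)-y\|^2$.

**Definition 2.1** (cf. [7]). A *bad valley* is a connected component of a set $\{\mathcal L<c\}$ on which the infimum of $\mathcal L$ exceeds $\inf_\Theta\mathcal L$.

**Remark:** No width excludes all spurious local minima. For positive labels, any point with $Q^{(T)}=0$ and negative output weights is a local minimum, as observed for one layer in [1]. What width can remove is the barrier around such points.

### 2.2 Frozen Features Are Not Enough

The usual argument freezes the lower layers at generic values and shows that the upper layers can do the rest. On arbitrary data this fails until the width is linear in $N$.

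**Example 2.1.** Take the $N=Dn+1$ inputs $(1,0)$ and $(1,\tau e_i)$ in $\mathbb R\times\mathbb R^n$, for $\tau=1,\dots,D$ and $i=1,\dots,n$. If $k_1<n$, then for every fixed $Q^{(1)}$ the outputs lie in a proper subspace of $\mathcal P$, however wide the other layers are.

*Proof.* By interpolation along the axes, the values of a form $p$ on these inputs determine $\nabla_\xi p(1,\xi)$ at $\xi=0$. This gradient can be any vector of $\mathbb R^n$. For a network, it lies in the span of the $\xi$-components of the $k_1$ columns of $Q^{(1)}$. ∎

A proof at sublinear width must therefore move the hidden weights over long distances while controlling their nonlinear effect on the output.

## 3 Theoretical Guarantees: The Two-Thirds Law

### 3.1 Main Theorem: Sufficient Width

**Theorem 3.1** (Deep Quadratic Networks on Arbitrary Data). *There is an absolute constant $C$ with the following property. Suppose that*
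$$k_t\ge CN^{2/3}\ \text{ for each quadratic layer } t<T,\qquad k_t\ge CN^{1/2}\ \text{ for all other layers.}\tag{3.1}$$
*Then for every $d$ and all inputs $x_1,\dots,x_N\in\mathbb R^d$:*

1. *$F(\Theta)=\mathcal P$.*
2. *$F^{-1}(\Omega)$ is path-connected for every open convex set $\Omega\subseteq\mathbb R^N$.*

*In particular, for every convex loss, all sets $\{\mathcal L<c\}$ are path-connected, there is no bad valley, and $\inf\mathcal L=\inf_{\mathcal P}\ell$.*

**Corollary 3.1** (Descent Paths and Gradient Flow). *Suppose that the halved widths $\lfloor k_t/2\rfloor$ satisfy (3.1).*

1. *For almost every $\theta$ the following holds. For each $f^*\in\mathcal P$, there is a path from $\theta$ along which $F$ is first constant and then traverses the segment from $F(\theta)$ to $f^*$. Hence $\theta$ has a non-increasing path to a global minimum whenever one exists.*
2. *Draw a half-width network from an absolutely continuous distribution. Let $\theta_0$ consist of two parallel copies of it with opposite output weights. With probability one, for every $y$ and all sufficiently large $\beta$, gradient flow on the mean squared error from $\beta\theta_0$ converges exponentially fast to a global minimum.*

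**Remark:** A form of degree $D$ is determined by its values at $N^*=\binom{d+D-1}{D}$ suitable points. Theorem 3.1 therefore also covers population risks, with $N^*\le(2^L+1)^{d-1}$ in place of $N$.

### 3.2 Main Theorem: Necessary Width

**Theorem 3.2** (Both Exponents Are Optimal). *Fix hidden widths $k_t\ge2$, and let $M$ be the total width of the quadratic layers other than the last. Suppose that either*

1. *$L\ge2$ and $N\ge200\cdot4^LM^{3/2}$, or*
2. *$N\ge C_Lk_t^2$ for some layer $t$, where $C_L$ is a suitable constant depending only on $L$.*

*Then for some $d$ there are $N$ unit vectors in $\mathbb R^d$, labelled by a network of the same architecture, on which the mean squared error has a bad valley.*

For fully connected networks with a common width, the two theorems give the order of the width that excludes bad valleys on all datasets:

| Number of quadratic layers | Critical width |
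|---|---|
| $L=1$ | $\Theta(N^{1/2})$ |
| fixed $L\ge2$ | $\Theta(N^{2/3})$ |
| $2\le L=o(\log N)$ | $N^{2/3-o(1)}$ |

Parameter counting does not predict this threshold. The networks in the first part of Theorem 3.2 can have order $N^{4/3}$ parameters.

### 3.3 Outline of the Proofs

We view each neuron as its vector of values on the data, and multiply these vectors entrywise.

- **Step 0:** By induction on depth, the layers above the first act as an arbitrary form in the first-layer neurons. This leaves a problem about one layer, whose preactivations range over a subspace $V\subseteq\mathbb R^N$.

- **Step 1** (Theorem C.1): This is the main step. We find a subspace $K\subseteq V$ of codimension $O(N^{1/3})$ such that a generic block of $O(N^{2/3})$ neurons generates every term containing two factors from $K$. The exponent balances two costs. Codimension $\kappa$ costs $\kappa^2$ neurons for the complement of $K$, and $N/\kappa$ neurons for $K$ itself.

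- **Step 2** (Lemma D.1): If the other neurons move in directions from $K$, this block can cancel all their nonlinear effects. The remaining effect is linear and can be prescribed. This lets us transfer the whole computation onto a chosen half of the layer.

- **Step 3** (Appendix E): The cubic Taylor term of a network in $n$ variables depends on only $2Mn$ parameters, at any depth. A dataset of size $O_L(n^3)$ can read off this term, so the network cannot fill $\mathcal P$ unless $M\gtrsim n^2$. A general construction turns this defect into a bad valley.

## 4 Conclusions and Future Work

At every fixed depth $L\ge2$, the worst-case width for a quadratic network to be free of bad valleys has order $N^{2/3}$. The width needed to reproduce polynomial regression has the same order.

Several questions remain. The constant in the lower bound decays with $L$, and we have not determined the threshold when depth is comparable to $\log N$. The gradient flow result uses a large, data-dependent initial scale. We do not prove convergence from standard initializations, nor bound the weights along our paths. Finally, we treat only scalar outputs and quadratic activations.

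## References

[1] A. Kazemipour, B. Larsen, S. Druckmann. Avoiding spurious local minima in deep quadratic networks. arXiv:2001.00098.

[2] M. Soltanolkotabi, A. Javanmard, J. D. Lee. Theoretical insights into the optimization landscape of over-parameterized shallow neural networks. *IEEE Trans. Inform. Theory* 65, 2019.

[3] S. Du, J. D. Lee. On the power of over-parametrization in neural networks with quadratic activation. *ICML*, 2018.

[4] L. Venturi, A. Bandeira, J. Bruna. Spurious valleys in one-hidden-layer neural network optimization landscapes. *JMLR* 20, 2019.

[5] A. Barvinok. Problems of distance geometry and convex properties of quadratic maps. *Discrete Comput. Geom.* 13, 1995.

[6] G. Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. *Math. Oper. Res.* 23, 1998.

[7] Q. Nguyen. On connected sublevel sets in deep learning. *ICML*, 2019.

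[8] Q. Nguyen. A note on connectivity of sublevel sets in deep learning. arXiv:2101.08576.

[9] D. Li, T. Ding, R. Sun. On the benefit of width for neural networks: disappearance of basins. *SIAM J. Optim.* 32, 2022.

[10] R. Kuditipudi et al. Explaining landscape connectivity of low-cost solutions for multilayer nets. *NeurIPS*, 2019.

[11] Q. Nguyen, P. Bréchet, M. Mondelli. When are solutions connected in deep networks? *NeurIPS*, 2021.

[12] R. Ge, R. Wang, H. Zhao. Mildly overparametrized neural nets can memorize training data efficiently. arXiv:1909.11837.

[13] J. Kileel, M. Trager, J. Bruna. On the expressive power of deep polynomial neural networks. *NeurIPS*, 2019.

[14] S. Lovett. Computing polynomials with few multiplications. *Theory of Computing* 7, 2011.

[15] Y. Arjevani, J. Bruna, J. Kileel, E. Polak, M. Trager. Geometry and optimization of shallow polynomial networks. arXiv:2501.06074.

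[16] H. Flanders. On spaces of linear transformations with bounded rank. *J. London Math. Soc.* 37, 1962.

[17] A. Taveira Blomenhofer, A. Casarotti. Nondefectivity of invariant secant varieties. arXiv:2312.12335.

[18] J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[19] L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. *NeurIPS*, 2019.

[20] P. Bürgisser, M. Clausen, M. A. Shokrollahi. *Algebraic Complexity Theory*. Springer, 1997.

## A Notations

- Vectors in $\mathbb R^N$ are multiplied entrywise. For subspaces $X$ and $Y$, we write $XY$ for the span of all products $xy$. The same notation is used for any bilinear map.
- $X^p$ is the $p$-fold product of $X$, and $X^0$ is the span of the all-ones vector. By polarization, $X^p$ is spanned by $p$-th powers. The space of $k$-tuples from $X$ is written $X^{\oplus k}$.
- If $V\subseteq\mathbb R^N$ is spanned by the $d$ coordinate vectors of the inputs, then $\mathcal P=V^D$.
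- For subspaces $S,V\subseteq\mathbb R^N$, we put $(S:V)=\{p\in\mathbb R^N:pV\subseteq S\}$.
- Constants in $O(\cdot)$ are absolute, and those in $O_L(\cdot)$ depend only on $L$. The empty set counts as connected.

We repeatedly use the fact that a matrix whose entries are rational functions attains its maximal rank almost everywhere.

## B Basic Algebraic Results

The first lemma is a greedy form of the maximal rank argument of Flanders [16].

**Lemma B.1.** *Let $X\times Y\to A$ be bilinear with $\dim A\le h$, and let $c\ge1$ be an integer. There are subspaces $X_0\subseteq X$ and $Y'\subseteq Y$ with*
$$\dim X_0\le c,\qquad \dim(Y/Y')\le h/c,\qquad XY'\subseteq X_0Y.$$
*Consequently $XY=X_0Y+XY_1$, where $Y_1$ is spanned by at most $h/c$ elements of any prescribed spanning set of $Y$.*

*Proof.* Choose $x_1,\dots,x_c$ in turn, so that $x_i$ maximizes the rank of
$$y\mapsto x_iy\in A/(x_1Y+\dots+x_{i-1}Y).$$
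These ranks sum to at most $h$, so at some step $i$ the rank is $\rho\le h/c$. Let $Y'$ be the kernel at that step, and let $X_0=\operatorname{span}(x_1,\dots,x_i)$.

Suppose that $xy'\notin X_0Y$ for some $x\in X$ and $y'\in Y'$. Let $y_1,\dots,y_\rho$ span a complement of $Y'$. For small $\epsilon\neq0$, the vectors $(x_i+\epsilon x)y_j$ and $\epsilon^{-1}(x_i+\epsilon x)y'=xy'$ are independent in the quotient. This contradicts the maximality of $\rho$.

For the last claim, take $Y_1$ to be a complement of $Y'$ drawn from the spanning set. ∎

**Lemma B.2.** *Let $K\times K\to A$ be symmetric and bilinear with $\dim A\le h$, and let $\nu>0$. Suppose that*
$$\dim K^2-\dim K'^2\le\nu\dim(K/K')\qquad\text{for every subspace }K'\subseteq K.$$
*Then $K^2=Y^2$ for a subspace $Y\subseteq K$ with $\dim Y\le2\nu+\sqrt{2h}+1$.*

*Proof.* Regard linear functionals on $K^2$ as symmetric forms on $K$. Let $\mathcal R_\rho$ be the semialgebraic set of those of rank $\rho\ge1$.

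Let $r(t)$ be a smooth curve in $\mathcal R_\rho$ and put $K'=\ker r(0)$. Since the rank is constant, every $v\in K'$ extends to a smooth curve $v(t)\in\ker r(t)$. Differentiating $r(t)(v(t),w)=0$ for $w\in K'$ shows that $\dot r(0)$ vanishes on $K'^2$. By hypothesis, such functionals form a space of dimension at most $\nu\rho$. Applying this to the smooth strata of $\mathcal R_\rho$ gives
$$\dim\mathcal R_\rho\le\min(h,\nu\rho).$$

Put $m=\lfloor2\nu+\sqrt{2h}\rfloor+1$ and fix $r\in\mathcal R_\rho$. Consider tuples $(y_1,\dots,y_m)$ on whose span $r$ vanishes. Their images in $K/\ker r$ span an isotropic subspace, of some dimension $j\le\rho/2$. Fix $j$ indices whose images form a basis of it.

The Gram map of a nondegenerate form is a submersion at independent tuples, so these $j$ vectors satisfy $j(j+1)/2$ independent equations. Each other image must lie in their span. Such tuples therefore have codimension at least
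$$j(j+1)/2+(m-j)(\rho-j)$$
in $K^{\oplus m}$. If $j>\sqrt{2h}$, the first term exceeds $h$. Otherwise the second term exceeds $\nu\rho$.

In both cases the codimension exceeds $\dim\mathcal R_\rho$. The union of these sets over all nonzero $r$ thus has dimension less than $m\dim K$. Any tuple outside the union spans a suitable $Y$. ∎

The next lemma is a version of the stationarity lemma of Taveira Blomenhofer and Casarotti [17], who trace the argument to Ådlandsvik and Nenashev.

**Lemma B.3.** *Let $m\ge1$ be an integer with $\dim A\le m^2$. Let $\mathcal T(\omega)\subseteq A$ be the image of a linear map depending polynomially on a real vector $\omega$. There is a subspace $S\subseteq A$ such that:*

1. *$S\subseteq\mathcal T(\omega_1)+\dots+\mathcal T(\omega_{2m})$ for almost every $(\omega_1,\dots,\omega_{2m})$.*
2. *For every $\omega$, the image of $\mathcal T(\omega)$ in $A/S$ has dimension at most $\dim(A/S)/m$.*

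*Proof.* Let $e_i$ be the number of dimensions that $\mathcal T(\omega_i)$ adds to $\sum_{j<i}\mathcal T(\omega_j)$ for almost every tuple. The $e_i$ are non-increasing and sum to at most $m^2$, so $e_{m+1}<m$. By pigeonhole, $e_{a+1}=e_{a+2}=:e$ for some $a$ with $m\le a<2m$.

For an $a$-tuple $\boldsymbol\omega$, write $\mathcal T(\boldsymbol\omega)$ for the sum of the corresponding spaces. Let $S$ consist of the vectors that lie in $\mathcal T(\boldsymbol\omega)$ for almost every $\boldsymbol\omega$. This is a subspace. Applying its definition to a basis gives the first claim.

Since $e_{a+1}=e_{a+2}$, the intersection $\mathcal T(\omega)\cap\mathcal T(\boldsymbol\omega)$ is almost always unchanged when an entry is appended to $\boldsymbol\omega$ and another is then deleted. Replacing the entries one at a time gives
$$\mathcal T(\omega)\cap\mathcal T(\boldsymbol\omega')=\mathcal T(\omega)\cap\mathcal T(\boldsymbol\omega)\qquad\text{for almost every }(\omega,\boldsymbol\omega',\boldsymbol\omega).$$
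By Fubini's theorem, the left side lies in $S$ for almost every $(\omega,\boldsymbol\omega')$. So the image of $\mathcal T(\omega)$ in $A/S$ has dimension at most $e$ for almost every $\omega$, and hence for every $\omega$.

Finally, for almost every choice of $a+1$ of the spaces, any $a$ of them have a sum containing $S$, and the remaining one adds $e$ dimensions to that sum. Adding them to $S$ one at a time gives $\dim(A/S)\ge(a+1)e\ge me$. ∎

## C A Structure Theorem for Products of Features

**Theorem C.1.** *Let $V\subseteq\mathbb R^N$ be a subspace and let $s\in\{1,2\}$. There is a subspace $K\subseteq V$ of codimension at most $2N^{1/(s+1)}$ with the following property. Some space $H$, spanned by $O(N^{s/(s+1)})$ vectors $uv^{s-1}$ with $u\in K$ and $v\in V$, satisfies*
$$H^2=(KV^{s-1})^2.$$

We choose $K$ by minimizing a penalized dimension, as in the construction of Harder–Narasimhan filtrations.

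*Proof for $s=1$.* Let $K$ minimize $\dim K^2+\sqrt N\dim(V/K)$. Comparison with $V$ gives $\dim(V/K)\le\sqrt N$. Comparison with the subspaces of $K$ gives the hypothesis of Lemma B.2 with $\nu=\sqrt N$. Take $H=Y$. ∎

For the rest of this appendix, $s=2$. Put $\kappa=N^{1/3}$ and $\gamma=N^{2/3}$, and let $K\subseteq V$ minimize
$$\dim K^2+\dim K^2V^2+\gamma\dim(V/K).$$
Then $\dim(V/K)\le2\kappa$, and every $K'\subseteq K$ satisfies
$$\dim(K^2/K'^2)+\dim(K^2V^2/K'^2V^2)\le\gamma\dim(K/K').\tag{C.1}$$
By Lemma B.2, there is $Y_0\subseteq K$ with $Y_0^2=K^2$ and $\dim Y_0=O(\gamma)$.

Write $A=K^2V^2$. We say that a subspace has *cost at most $c$* if it is spanned by at most $c$ products $uv$ with $u\in K$ and $v\in V$. Our goal is a space $H$ of cost $O(\gamma)$ with $H^2=A$. We first treat degree three.

**Lemma C.1.** *Let $Y\subseteq K'\subseteq K$ with $\dim(V/K')\le3\kappa$. Let $B',B\subseteq\mathbb R^N$ be subspaces with*
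$$K'^2\subseteq Y^2+B',\qquad VB'\subseteq B.$$
*Suppose that $K'^2V$ has dimension at most $h\le N$ modulo $B$. Then $K'^2V\subseteq YP+B$ for a space $P$ of cost at most $8\sqrt{h\kappa}$.*

*Proof.* Write $V=K'\oplus Z$. We have $K'^2V\subseteq Y^2V+B$ and $Y^2K'\subseteq YK'^2\subseteq Y^3+B$. Hence
$$K'^2V\subseteq Y^3+ZY^2+B.$$
Apply Lemma B.1 to $Y\times Y^2$ modulo $B$, with $c=\lceil\kappa\rceil$. It gives $Y^3\subseteq X_0Y^2+YP'+B$, where $\dim X_0\le2\kappa$ and $P'$ has cost at most $h/\kappa\le\sqrt{h\kappa}$.

Let $z_1,\dots,z_a$ be a basis of $X_0+Z$, so that $a\le5\kappa$. Put $B_i=B+\sum_{j\le i}z_jY^2$ and $h_i=\dim(B_i/B_{i-1})$. Then $\sum_ih_i\le h$.

If $h_i>0$, apply Lemma B.1 to the symmetric map $(y,y')\mapsto z_iyy'\in B_i/B_{i-1}$, with $c=\lceil\sqrt{h_i}\rceil$. We obtain $Y^{(i)}\subseteq Y$ of dimension at most $3\sqrt{h_i}$ with
$$z_iY^2\subseteq z_iY^{(i)}Y+B_{i-1}.$$
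If $h_i=0$, take $Y^{(i)}=0$. The space $P=P'+\sum_iz_iY^{(i)}$ satisfies the required inclusion. By Cauchy–Schwarz, its cost is at most $(1+3\sqrt5)\sqrt{h\kappa}$. ∎

In particular, we can fix a space $P_0$ of cost at most $8\gamma$ with $K^2V=Y_0P_0$. The next lemma covers half of any remaining part of $A$.

**Lemma C.2.** *There is an absolute constant $C_1\ge1$ with the following property. For every subspace $S\subseteq A$ of codimension $R\ge1$, there are spaces $P$ and $G$, of costs at most $C_1\sqrt{R\kappa}$ and $C_1\gamma$ respectively, such that $S+(P_0+P)G$ has codimension at most $R/2$ in $A$.*

*Proof.* We construct spaces $S=S_0\subseteq S_1\subseteq\dots\subseteq A$ and $K=K_0\supseteq K_1\supseteq\cdots$, together with $Y_i\subseteq K_i$ and $P_i\subseteq KV$, such that
$$K_i^2V\subseteq Y_iP_i+(S_i:V).\tag{C.2}$$
This holds for $i=0$. Stage $i$ has two parts.

*Enlarging $S_i$.* Apply Lemma B.1 to $V\times K_i^2V\to A/S_i$ with $c=2^i$. We obtain $X\subseteq V$ of dimension at most $2^i$, and $B_3\subseteq K_i^2V$ of codimension at most $R2^{-i}$, with
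$$VB_3\subseteq S_i+XK_i^2V.$$
Apply the lemma again, with the same $c$, to $V\times K_i^2\to K_i^2V/B_3$. We obtain $X'\subseteq V$ of dimension at most $2^i$, and $B_2\subseteq K_i^2$ of codimension at most $R4^{-i}$, with
$$VB_2\subseteq B_3+X'K_i^2.$$
Set
$$G_i=(X+X')Y_i,\qquad S_{i+1}=S_i+G_iP_i.$$
By (C.2), $S_{i+1}$ contains $(X+X')K_i^2V$. Hence $B_3+X'K_i^2\subseteq(S_{i+1}:V)$, and so
$$B_3+VB_2\subseteq(S_{i+1}:V).\tag{C.3}$$
If $4^i>R$, then $B_2=K_i^2$. In that case $K_i^2V^2\subseteq S_{i+1}$, and we stop.

*Shrinking $K_i$.* Otherwise put $\nu_i=8\gamma3^{-i}$. Let $K_{i+1}$ minimize
$$\dim\big((K'^2+B_2)/B_2\big)+\nu_i\dim(K_i/K')$$
over the subspaces $K'\subseteq K_i$. Comparison with $K_i$ gives $\dim(K_i/K_{i+1})\le R4^{-i}/\nu_i$. Summing over the stages so far,
$$\dim(K/K_{i+1})\le\frac R{8\gamma}\sum_{j\ge0}\Big(\frac34\Big)^j=\frac R{2\gamma}.\tag{C.4}$$
In particular, $\dim(V/K_{i+1})\le3\kappa$.

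By minimality, Lemma B.2 applies to $K_{i+1}$ modulo $B_2$. It gives $Y_{i+1}\subseteq K_{i+1}$ with
$$K_{i+1}^2\subseteq Y_{i+1}^2+B_2,\qquad \dim Y_{i+1}\le16\gamma3^{-i}+\sqrt{2R}\,2^{-i}+1.$$
By (C.3), Lemma C.1 applies with $B'=B_2$, $B=(S_{i+1}:V)$ and $h=R2^{-i}$. It gives a space $P_{i+1}$ of cost at most $8\sqrt{R\kappa2^{-i}}$ that satisfies (C.2). This completes the stage.

*Total cost.* Let $P=\sum_{i\ge1}P_i$ and $G=\sum_{i\ge0}G_i$. The cost of $P$ is $O(\sqrt{R\kappa})$. The cost of $G$ is at most
$$2\dim Y_0+\sum_{i\ge0:\,4^i\le R}2^{i+2}\big(16\gamma3^{-i}+\sqrt{2R}\,2^{-i}+1\big)=O\big(\gamma+\sqrt N\log(2N)\big)=O(\gamma).$$
The space $S+(P_0+P)G$ contains $K_i^2V^2$ for the last index $i$. By (C.1) and (C.4), its codimension in $A$ is at most $R/2$. ∎

Iterating Lemma C.2 directly would lose a factor $\log N$, since each round pays for a new $G$. Lemma B.3 lets all rounds share one.

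*Proof of Theorem C.1 for $s=2$.* Put $m=\lceil4C_1\gamma\rceil$, so that $m^2\ge N$, and let $S^{(0)}=0$. Suppose that $S^{(j)}\subseteq A$ has codimension $R_j\ge1$, and take $P^{(j)}$ and $G^{(j)}$ from Lemma C.2. Apply Lemma B.3 in $A/S^{(j)}$ to the images of
$$\mathcal T(u,v)=uv\,(P_0+P^{(j)}),\qquad (u,v)\in K\times V.$$
Let $S^{(j+1)}$ be the preimage in $A$ of the resulting subspace, and let $R_{j+1}$ be its codimension.

The space $(P_0+P^{(j)})G^{(j)}$ is a sum of at most $m/4$ spaces $\mathcal T(u,v)$. By the second part of Lemma B.3, its image in $A/S^{(j+1)}$ has dimension at most $R_{j+1}/4$. By Lemma C.2, this image has codimension at most $R_j/2$. Hence $R_{j+1}\le\frac23R_j$, and after finitely many rounds $S^{(j)}=A$.

Let $G$ be spanned by $2m$ products $u_iv_i$ with $u_i\in K$ and $v_i\in V$. By the first part of Lemma B.3, almost every such choice satisfies
$$S^{(j+1)}\subseteq S^{(j)}+(P_0+P^{(j)})G$$
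for all $j$ at once. So $H=G+P_0+\sum_jP^{(j)}$ satisfies $H^2=A$. Its cost is at most
$$2m+8\gamma+C_1\sum_{j\ge0}\sqrt{(2/3)^jN\kappa}=O(N^{2/3}).\qquad∎$$

## D Proof of the Main Theorem

### D.1 One Hidden Layer Below a Polynomial

Fix $s\in\{1,2\}$, an integer $E\ge2$ and a subspace $V\subseteq\mathbb R^N$. For $g\in V^{\oplus k}$ and $I\subseteq\{1,\dots,k\}$, write
$$g^s=(g_1^s,\dots,g_k^s),\qquad U_I(g)=\operatorname{span}\{g_j^s:j\in I\}.$$
We omit $I$ when it is the full index set. Note that $U(g)^E$ consists of the vectors $\Psi(g^s)$, where $\Psi$ ranges over forms of degree $E$ in $k$ variables.

**Lemma D.1.** *Let $k\ge CN^{s/(s+1)}$, where $C$ is a sufficiently large absolute constant.*

1. *Every $f\in V^{sE}$ lies in $U(g)^E$ for some $g$.*
2. *For every open $\Omega\subseteq\mathbb R^N$, the set $\Gamma=\{g:U(g)^E\cap\Omega\ne\emptyset\}$ is path-connected.*

*Proof.* Take $K$ and $H$ from Theorem C.1. Put $W=KV^{s-1}$ and write $V=K\oplus Z$. Lemma B.1 with $c=\lceil N^{1/(s+1)}\rceil$ gives
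$$KZ^{sE-1}=X_0Z^{sE-1}+\sum_jK\mu_j.\tag{D.1}$$
Here $X_0\subseteq K$ has dimension at most $c$. There are at most $N^{s/(s+1)}$ vectors $\mu_j$, each a product of $sE-1$ elements of $Z$.

Let
$$U_*=H+Z^s+X_0Z^{s-1}.$$
This space lies in the span of $O(N^{s/(s+1)})$ $s$-th powers of elements of $V$. For $s=2$, this uses $4uv=(u+v)^2-(u-v)^2$. Choose an integer $b=O(N^{s/(s+1)})$ that bounds both the number of these powers and the number of the $\mu_j$. A *block* is a set of $b$ indices. We take $C$ large enough that $k\ge4b$.

**Claim 1.** *For each block $I$ and almost every $g$,*
$$K^2V^{sE-2}\subseteq U_I(g)^E.\tag{D.2}$$

Write $U=U_I(g)$ and $H'=U\cap W$, and consider the conditions
$$U+W=V^s,\qquad H'^2=W^2.\tag{D.3}$$
They hold at any $g$ with $U\supseteq U_*$, and such a $g$ exists.

The first condition says that the map $a\mapsto\sum_{j\in I}a_jg_j^s\in V^s/W$ is onto, so it holds almost everywhere. By Cramer's rule, the kernel of this map has a basis that is rational in $g$ and defined at our chosen point. This gives a rational spanning set of $H'$. Its pairwise products span $W^2$ at that point, and hence almost everywhere.

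Under (D.3), we have $W^3=H'^2W\subseteq UW^2$, and so $W^2V^s=W^2U$. Therefore
$$K^2V^{sE-2}=W^2(V^s)^{E-2}=H'^2U^{E-2}\subseteq U^E.$$
This proves Claim 1.

**Claim 2.** *Let $I$ and $J$ be disjoint blocks. The equality*
$$U_I(g)^E+\sum_{j\in J}\partial_j\Psi(g^s)\,g_j^{s-1}K=V^{sE}\tag{D.4}$$
*holds for almost every pair $(g,\Psi)$. There is also a fixed form $\Psi_{I,J}$, involving only the variables in $I\cup J$, for which it holds for almost every $g$.*

Condition (D.4) says that a matrix with polynomial entries has full rank. It is therefore enough to give one example in which $\Psi$ involves only the variables in $I\cup J$.

Choose the $g_i$ for $i\in I$ so that $U_I(g)\supseteq U_*$. Index the $\mu_j$ by $J$, padding with zeros. Factor $\mu_j=p_jg_j^{s-1}$ with $g_j\in Z$ and $p_j\in Z^{s(E-1)}$. Since $Z^s\subseteq U_I(g)$, we have $p_j=\Psi_j(g^s)$ for a form $\Psi_j$ of degree $E-1$ in the variables of $I$. Put
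$$\Psi_{I,J}(\xi)=\sum_{j\in J}\xi_j\Psi_j(\xi).$$
The sum in (D.4) is then $\sum_jK\mu_j$. The space $U_I(g)^E$ contains $Z^{sE}$ and $X_0Z^{sE-1}$, and it contains $K^2V^{sE-2}$ because (D.3) holds. By (D.1), these spaces together span $V^{sE}$. This proves Claim 2.

**Proof of the first statement.** Suppose that (D.2) holds, and let $\delta\in K^{\oplus k}$. In the expansion of $\Psi((g+\delta)^s)$, every term of order at least two in $\delta$ lies in $K^2V^{sE-2}$. So, however large $\delta$ is,
$$\Psi\big((g+\delta)^s\big)\equiv\Psi(g^s)+s\sum_j\partial_j\Psi(g^s)\,g_j^{s-1}\delta_j\pmod{U_I(g)^E}.\tag{D.5}$$
Suppose also that (D.4) holds for $\Psi_{I,J}$. For this form, the right side of (D.5) takes every value in $V^{sE}/U_I(g)^E$ as $\delta$ ranges over tuples supported on $J$. Hence for every $f\in V^{sE}$ there is such a $\delta$ with
$$f\in U_{I\cup J}(g+\delta)^E.\tag{D.6}$$

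**Proof of the second statement.** Let $g\in\Gamma$, and let $I$ and $J$ be any disjoint blocks. We first join $g$ within $\Gamma$ to a point at which $U_{I\cup J}^E$ already meets $\Omega$.

Choose $\Psi$ with $\Psi(g^s)\in\Omega$, and a third block $J'$ disjoint from $I\cup J$. Since $\Omega$ is open, we may move $(g,\Psi)$ along a short segment and assume all of the following:

- (D.2) holds for $I$;
- (D.4) holds for $(I,J)$ and the form $\Psi_{I,J}$;
- (D.4) holds for $(I,J')$ and the form $\Psi$.

Put $f=\Psi(g^s)\in\Omega$. Choose $\delta_j\in K$ for $j\in J$ as in (D.6). Then choose $\delta_j\in K$ for $j\in J'$ so that the linear term of (D.5) for $\Psi$ lies in $U_I(g)^E$. Set all other $\delta_j$ to zero.

The neurons in $I$ do not move, and (D.5) gives
$$f\in\Psi\big((g+\tau\delta)^s\big)+U_I(g)^E\subseteq U(g+\tau\delta)^E\qquad(0\le\tau\le1).$$
So this segment lies in $\Gamma$, and its endpoint satisfies (D.6).

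Now take two points of $\Gamma$ and apply this construction to them, using four disjoint blocks in all. We reach points $g'$ and $g''$ whose membership in $\Gamma$ is witnessed by disjoint sets of coordinates. Starting at $g'$, move the coordinates outside its witnessing set to their values in $g''$. Then move the remaining coordinates. One witness stays intact during each move, so both moves stay in $\Gamma$. This last exchange is the familiar dropout argument [10, 11]. ∎

### D.2 Induction on Depth

*Proof of Theorem 3.1.* We use induction on $T$, for all input dimensions and all $N$-point datasets at once.

**Base case.** For $T=1$ we use the rank reduction of Barvinok and Pataki [5, 6]. The output is $\sum_j\lambda_jg_j^2$, where the $g_j\in V$ are the preactivations. Call neuron $j$ *active* if $\lambda_j\ne0$. A continuous rescaling that preserves the output makes every active weight $\pm1$.

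Suppose that $p$ active neurons have the same sign, with $p(p+1)/2>N$. Then $\sum_{i,j}\Delta_{ij}g_ig_j=0$ for a nonzero symmetric $p\times p$ matrix $\Delta$ indexed by these neurons. Multiplying $\Delta$ by a scalar, we may assume that its least eigenvalue is $-1$.

Mix the incoming weights of these neurons by $(\mathrm{Id}+\tau\Delta)^{1/2}$ for $0\le\tau\le1$. This preserves the output. At $\tau=1$ their weight vectors are linearly dependent, so a further mixing along a path in $SO(p)$ makes one of them zero. We can then move its output weight to zero.

Repeating this joins every $\theta$, at constant output, to a point with at most $r=2\lfloor\sqrt{2N}\rfloor$ active neurons. Every element of $V^2$ is a linear combination of squares, so the same reduction writes it with at most $r$ squares. This proves the first statement.

Two points of $F^{-1}(\Omega)$ with disjoint active sets can be joined inside $F^{-1}(\Omega)$. First make their incoming weights agree by changing only inactive neurons. Then interpolate $\lambda$, using the convexity of $\Omega$. If $k_1\ge3r$, any two reduced points can be joined in this way to a copy of one of them placed on neurons that neither uses. This proves the second statement.

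**Inductive step.** Let $T\ge2$, and put $s=s_1$ and $E=D/s\ge2$. The first-layer preactivations $g\in V^{\oplus k_1}$ are a surjective linear function of $Q^{(1)}$.

Fix $Q^{(1)}$, and apply the induction hypothesis to the remaining layers with inputs $x_1^{(1)},\dots,x_N^{(1)}$. Their set of outputs is exactly $U(g)^E$. The first part of Lemma D.1 now gives $F(\Theta)=V^D=\mathcal P$.

Next, project the open set $F^{-1}(\Omega)$ onto the coordinate $Q^{(1)}$. This is an open map, and its fibers are connected by the induction hypothesis. Its image is $\{Q^{(1)}:g\in\Gamma\}$, which is connected by Lemma D.1.

A partition of $F^{-1}(\Omega)$ into two nonempty open sets could not split a fiber. It would therefore project to such a partition of the image, which is impossible. Thus $F^{-1}(\Omega)$ is connected. Being open in $\Theta$, it is path-connected. ∎

### D.3 Proof of Corollary 3.1

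Two half-width networks can be placed side by side, with all other weights zero. Their outputs then add.

**First statement.** We use Hardt's theorem [18, Theorem 9.3.2]: the target of a continuous semialgebraic map has a finite semialgebraic partition such that, over each part, the map is homeomorphic to the projection of a product onto that part.

Apply this to $F:\Theta\to\mathcal P$. Let $f$ be interior to one of the parts, and let $B\subseteq\mathcal P$ be a small open ball around $f$. Then $F^{-1}(B)\cong B\times F^{-1}(f)$. By Theorem 3.1, the fiber $F^{-1}(f)$ is connected. Being semialgebraic, it is path-connected.

The remaining values $f$ lie in the zero set of a nonzero polynomial on $\mathcal P$. Since $F$ is polynomial and onto, their preimage has measure zero.

For any $\theta$ outside this preimage, move within its fiber to a side-by-side network of the following form. The first half computes $F(\theta)$. The second half is a network for $f^*$ with its output weights set to zero. Both halves exist by Theorem 3.1. Interpolating the output weights now traces the segment to $f^*$. If $f^*$ minimizes $\ell$ on $\mathcal P$, then $\ell$ is non-increasing along this segment by convexity.

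**Second statement.** Given Theorem 3.1, this is the lazy training argument of [19]. The half-width output map is onto $\mathcal P$. By Sard's theorem its Jacobian is onto $\mathcal P$ somewhere, and hence almost everywhere.

So, with probability one, $F(\theta_0)=0$ and there are $\rho,\sigma>0$ such that the Jacobian $J$ of $F$ satisfies $\|J^\top e\|\ge\sigma\|e\|$ for all $e\in\mathcal P$ on the ball $B(\theta_0,\rho)$. The map $F$ is homogeneous of some degree $q\ge3$. On $B(\beta\theta_0,\beta\rho)$, the same bound therefore holds with $\sigma_\beta=\beta^{q-1}\sigma$.

Let $e=F(\theta)-\Pi y$, where $\Pi$ is the orthogonal projection onto $\mathcal P$. After rescaling time, the flow is $\dot\theta=-J^\top e$. While it stays in the ball and $e\neq0$,
$$\frac{d}{dt}\|e\|=-\frac{\|J^\top e\|^2}{\|e\|}\le-\sigma_\beta\|\dot\theta\|\le-\sigma_\beta^2\|e\|.$$
The length of the trajectory is thus at most $\|y\|/\sigma_\beta$, which is less than $\beta\rho$ for large $\beta$. So the trajectory never leaves the ball. Both $\|e\|$ and the remaining length then decay exponentially. ∎

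## E Proof of the Lower Bounds

We first show that a lack of expressivity creates a bad valley on a slightly larger dataset.

**Lemma E.1.** *Let all widths be at least two. Suppose that, on some inputs $x_1,\dots,x_{N_0}$, the Zariski closure $\mathcal Y$ of $F(\Theta)$ is not all of $\mathcal P$. Then for every $N\ge DN_0+1$ there are $N$ unit vectors, labelled by a network of the same architecture, on which the mean squared error has a bad valley.*

*Proof.* Throughout, $F$ refers to the original inputs, which we may assume are nonzero. The hypothesis forces $d\ge2$. Choose $z$ not proportional to any $x_i$, and let $\Pi_i$ be the plane spanned by $z$ and $x_i$.

We claim that there are $\theta$ and $\theta'$ such that $\phi=f_{\theta'}-f_\theta$ satisfies:

- (a) $\phi(z)\ne0$, and $\phi$ vanishes on exactly $D$ distinct real lines through the origin in each $\Pi_i$;
- (b) $\frac12\big(F(\theta)+F(\theta')\big)\notin\mathcal Y$.

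Condition (a) is open, because the roots are simple. To see that it can be met, start from two linear forms $a,b$ and iterate $(a,b)\mapsto(2a^2-b^2,b^2)$. In this way a network of width two computes $b^D\,\mathrm{Ch}_D(a/b)$, where $\mathrm{Ch}_D$ is the Chebyshev polynomial, which has $D$ distinct real roots. For generic $a$ and $b$, this network and $\theta=0$ satisfy (a).

The pairs that violate (b) form an algebraic set. Suppose that it contained all pairs. Since $F(\Theta)$ is closed under scalar multiplication, taking closures would give $\mathcal Y+\mathcal Y\subseteq\mathcal Y$. Then $\mathcal Y$ would be a linear space containing $v^D$ for all $v\in V$, and hence equal to $\mathcal P$. So (b) holds on a dense set of pairs, and the claim follows.

As the first $N-1$ new inputs $w_1,\dots,w_{N-1}$, take a unit vector on each line in (a), with repetitions if necessary. All labels will be given by $f_\theta$. For $\vartheta\in\Theta$, put
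$$\psi_\vartheta=f_\vartheta-f_\theta,\qquad \tau(\vartheta)=\frac{\psi_\vartheta(z)}{\phi(z)},\qquad \mathcal E(\vartheta)=\sum_{n<N}\psi_\vartheta(w_n)^2.$$
Then $\tau(\theta)=0$, $\tau(\theta')=1$ and $\mathcal E(\theta')=0$.

Let $\eta=\inf\{\mathcal E(\vartheta):\tau(\vartheta)=\frac12\}$. A binary form of degree $D$ is determined linearly by its values at $D+1$ pairwise non-proportional points. So if $\eta=0$, then along a minimizing sequence $\psi_\vartheta\to\phi/2$ on every $\Pi_i$. This would make $F(\vartheta)$ converge to the midpoint in (b), which is impossible because $\mathcal Y$ is closed. Hence $\eta>0$.

Choose the last input $w_N\in\Pi_1$ to be a unit vector with $0<\phi(w_N)^2<\eta$. The loss on the new dataset satisfies
$$N\mathcal L(\vartheta)=\mathcal E(\vartheta)+\psi_\vartheta(w_N)^2,$$
and its minimum is $\mathcal L(\theta)=0$. The set $\{N\mathcal L<\eta\}$ contains $\theta'$ and avoids $\{\tau=\frac12\}$. So $\tau>\frac12$ on the component containing $\theta'$.

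If $\mathcal L$ tended to zero along a sequence in this component, then $\psi_\vartheta\to0$ on $\Pi_1$, and so $\tau\to0$. This is impossible, so the component is a bad valley. ∎

*Proof of Theorem 3.2, first case.* We use the low-order truncation of a circuit, a classical device in algebraic complexity [20]. Let $n=\lceil\sqrt{12M}\rceil$ and consider inputs $(1,\xi)$ with $\xi\in\mathbb R^n$. Write $[g]_i$ for the part of degree $i$ of a polynomial $g(\xi)$. Then
$$[g^2]_2=2[g]_0[g]_2+[g]_1^2,\qquad [g^2]_3=2[g]_0[g]_3+2[g]_1[g]_2.$$

Let $a_1,\dots,a_M$ be the linear parts of the preactivations of the quadratic neurons below the last layer. By induction on the layers, the first identity puts the quadratic part of every neuron below the last layer in $\operatorname{span}(a_1^2,\dots,a_M^2)$. The second identity then gives, again by induction,
$$[f_\theta]_3=\sum_{j=1}^Ma_j^2\,b_j$$
for some linear forms $b_j$. These cubics depend polynomially on $2Mn\le n^3/6<\binom{n+2}3$ parameters. They therefore lie in a proper algebraic subset of the space of cubic forms.

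Choose $\binom{n+2}3$ points $\xi_i$ whose values determine a cubic form, and take the inputs $(1,\tau\xi_i)$ for $\tau=0,\dots,D$. By interpolation in $\tau$, taking the cubic part is a well-defined linear map on $\mathcal P$. It is onto, because $D\ge4$. Hence $F(\Theta)$ is not Zariski dense in $\mathcal P$.

Here $N_0\le(D+1)n^3$ and $n\le(\sqrt{12}+1)\sqrt M$, so
$$DN_0+1\le2D^2n^3\le200\cdot4^LM^{3/2}.$$
Lemma E.1 completes the proof. ∎

*Proof of Theorem 3.2, second case.* Put $k=k_t$. The preactivations of layer $t$ are $k$ forms of some degree $e\le D/2$, and $f_\theta$ is a form in them.

Let $m$ be the least positive integer with $m^{D-e}>2(D-1)!\,k$, so that $m^{D-e}=O_L(k)$. Put $n=m^{D-2e+1}$, and write the input as $(z,\xi)\in\mathbb R^m\times\mathbb R^n$. By the chain rule,
$$\partial_{\xi_j}f_\theta(z,0)=\sum_{i=1}^kp_i(z)\,c_{ij}(z),\qquad j=1,\dots,n,$$
where the $p_i$ are forms of degree $D-e$ and the $c_{ij}$ are forms of degree $e-1$. These have at most
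$$k\big(m^{D-e}+nm^{e-1}\big)=2km^{D-e}$$
coefficients in all.

For an unrestricted form of degree $D$, the same derivatives are $n$ arbitrary forms of degree $D-1$ in $z$. Such tuples make up a space of dimension at least
$$\frac{nm^{D-1}}{(D-1)!}=\frac{m^{2(D-e)}}{(D-1)!}>2km^{D-e}.$$

Choose at most $m^{D-1}$ points $z_i$ whose values determine a form of degree $D-1$. The derivatives are then determined linearly by the values at the inputs $(z_i,\tau e_j)$, for $\tau=0,\dots,D$ and $j=1,\dots,n$. On these inputs, $F(\Theta)$ is not Zariski dense in $\mathcal P$. Their number is at most $(D+1)m^{2(D-e)}=O_L(k^2)$, so Lemma E.1 completes the proof. ∎
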